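\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\T}[1]{\mathcal{#1}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RSE}{\mathrm{RSE}}
\DeclareMathOperator{\bcirc}{bcirc}
\DeclareMathOperator{\unfold}{unfold}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Optimal Slice Selection for Tensor Kaczmarz Methods on Tall Gaussian Systems under the t-product}
\author{Claude}
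\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy tensor Kaczmarz methods choose slices from the current residual in order to outperform random or predefined choices. We determine how much any choice can achieve for a Gaussian $N_1\times N_2\times N_3$ tensor with $K$ right-hand sides, when $N_2\to\infty$, $N_1/N_2\to\infty$ and $\log(N_1KN_3)=o(N_2/\log^2N_2)$. Let the system be consistent, with a solution that is Gaussian, or deterministic with $K=o(N_2)$. The smallest relative squared error over all sequences of $T$ slice projections, with repetitions and unlimited look-ahead, equals up to an additive $o(1)$ the value of an explicit convex program. A weighted greedy rule approaches this value. For a solution with i.i.d.\ Gaussian entries, the optimal speed-up over static selection at any fixed tolerance is the root $g\ge1$ of $g-1-\log g=2\log(N_1/N_2)/(KN_3)$, and the ordinary maximum-residual rule attains it. We also prove lower bounds for overlapping blocks of size proportional to $N_2$. For Gaussian solutions, these bounds extend to double-block extended methods for inconsistent systems that process $\Omega(N_2)$ slices in $(N_1/N_2)^{o(1)}$ iterations.
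\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the tensor linear system
\begin{equation}\label{eq:system}
\T A*\T X=\T B,\qquad \T B=\T A*\T X_*+\T B^\perp,\qquad \T A^\top*\T B^\perp=\T O,
\end{equation}
where $\T A\in\R^{N_1\times N_2\times N_3}$, $\T X_*\in\R^{N_2\times K\times N_3}$ is the least-squares solution, and $*$ is the t-product of Kilmer and Martin \cite{km}. The accuracy of an iterate is measured by $\RSE=\|\T X-\T X_*\|_F^2/\|\T X_*\|_F^2$.

For matrices, Strohmer and Vershynin \cite{sv} proved linear convergence of the randomized Kaczmarz method, and Zouzias and Freris \cite{zf} added column projections to treat inconsistent systems. The method has been accelerated by blocks \cite{nt}, by greedy selection \cite{bw}, and by both together \cite{nz}. Ma and Molitor \cite{mm} carried the randomized method over to the t-product. Extended and greedy tensor versions followed \cite{hz,lssy}.

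Our starting point is the tensor greedy double-block extended Kaczmarz (TGDBEK) method of Mabiala and Tondji \cite{mt}. From $\T X^{(0)}=\T O$ and $\T Z^{(0)}=\T B$ it computes, for $k=1,\dots,\ell$,
\begin{equation}\label{eq:iter}
\begin{aligned}
\T Z^{(k)}&=\T Z^{(k-1)}-\T A_{:,U_k,:}*\T A_{:,U_k,:}^\dagger*\T Z^{(k-1)},\\
\T X^{(k)}&=\T X^{(k-1)}+\T A_{J_k,:,:}^\dagger*\big(\T B-\T Z^{(k)}-\T A*\T X^{(k-1)}\big)_{J_k,:,:}.
\end{aligned}
\end{equation}
Its blocks $U_k$ and $J_k$ collect the slices whose normalized squared residual is at least $\eta$ times the largest. We study \eqref{eq:iter} with arbitrary blocks. If $U_1=[N_2]$, then $\T Z^{(k)}=\T B^\perp$ for $k\ge1$, and \eqref{eq:iter} is the block Kaczmarz method for a consistent system. We call this the \emph{plain iteration}.

The thesis of \cite{mt} is that blocks built from the residual are better than static ones, and its first benchmark is a tall Gaussian tensor. Its convergence theorem is an upper bound that involves a quantity defined along the trajectory. It does not say how large the advantage is, or whether another rule would do better. These questions have a feature specific to tensors: one index must serve $K$ right-hand sides at each of $N_3$ frequencies.

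We answer both questions for tall Gaussian tensors, in the asymptotic regime and solution models of Section~\ref{sec:prelim}. Let $w_1,\dots,w_{KN_3}$ be the normalized spectrum of the solution defined there. We prove that the best of all sequences of $T$ single-slice steps of the plain iteration has
\begin{equation}\label{eq:main}
\RSE=\min\Big\{\sum_jw_je^{-g_jT/N_2}:\ g_j\ge1,\ \ \frac12\sum_j(g_j-1-\log g_j)\le\log\frac{N_1}{N_2}\Big\}+o(1).
\end{equation}
Thus selection has a budget of $\log(N_1/N_2)$, shared by all singular directions and frequencies, and accelerating one of them by a factor $g$ costs $(g-1-\log g)/2$. A greedy rule with time-dependent weights comes arbitrarily close to the optimum. For a flat spectrum, the row rule of TGDBEK with $\eta=1$ is already optimal. Theorem~\ref{thm:lower} also gives lower bounds for large overlapping blocks and, with restrictions on the run length and the solution, for the extended iteration.

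The closest earlier results concern matrices. Haddock and Needell \cite{hn} argued, partly heuristically, for a logarithmic gain of the maximum-residual rule on Gaussian matrices, and Haddock and Ma \cite{hm} analyzed its sampled version. These are guarantees for particular rules. Tsipory et al.\ \cite{tsi} compared greedy and optimal orders for blocks of corank one. When the gains are large, \eqref{eq:main} resembles reverse water-filling in rate--distortion theory, where greedy selection from Gaussian dictionaries is known to be optimal for a single source \cite{vst}. To our knowledge, \eqref{eq:main} is new. The main difficulty is that a sequence may reuse slices in any pattern, so its steps are not independent. We handle this by Gaussian conditioning, a technique used in \cite{bol} and, for matrix--vector query lower bounds, in \cite{bhsw}, together with two estimates for merging consecutive projections.

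Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:alg} presents and analyzes the weighted rule, and Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:opt} combines them and gives examples. Section~\ref{sec:concl} concludes.

\section{Notations and preliminaries}\label{sec:prelim}

\subsection{Basic notation}

Calligraphic letters denote tensors, $\|\cdot\|$ is the Euclidean or spectral norm, and $P_V$ is the orthogonal projector onto $V$. We abbreviate
\[
m=N_1,\qquad n=N_2,\qquad d=KN_3,\qquad L=\log(m/n).
\]
Throughout, $\T A$ has i.i.d.\ $N(0,1)$ entries and
\begin{equation}\label{eq:regime}
n\to\infty,\qquad m/n\to\infty,\qquad \log(mKN_3)=o(n/\log^2n).
\end{equation}
``With high probability'' (w.h.p.) means with probability tending to one.

For a nonzero tensor $\T F$ with $K$ lateral slices, let $w(\T F)\in\R^d$ list the eigenvalues of $\bcirc(\T F^\top*\T F)$, divided by their sum. We use two models for the solution.
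\begin{itemize}
\item[(G)] $\T X_*=\T G*\T C$, where $\T G\in\R^{n\times K\times N_3}$ has i.i.d.\ $N(0,1)$ entries independent of $\T A$, and $\T C\in\R^{K\times K\times N_3}$ is deterministic and nonzero. We put $w=w(\T C)$.
\item[(D)] $\T X_*$ is deterministic and nonzero, and $K=o(n)$. We put $w=w(\T X_*)$.
\end{itemize}

\subsubsection*{Definition of the gain region.}
The parameter $\kappa\in[0,1)$ will be the largest block size divided by $n$. For $0\le\theta<1-\kappa$ and $g\ge0$, define
\[
\Lambda_\kappa(\theta)=-\int_0^1\log\Big(1-\frac{\theta}{1-\kappa s}\Big)ds,\qquad
\psi_\kappa(g)=\sup_{0\le\theta<1-\kappa}\{\theta g-\Lambda_\kappa(\theta)\}.
\]
Both functions are convex and nondecreasing. The function $\psi_\kappa$ vanishes exactly on $[0,\gamma_\kappa]$, where $\gamma_\kappa=\Lambda_\kappa'(0)=-\kappa^{-1}\log(1-\kappa)\ge1$ and $\gamma_0=1$. For $g\ge1$ we have $\psi_0(g)=g-1-\log g$. The \emph{gain region} and the associated error are
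\begin{equation}\label{eq:Phi}
\mathsf G_\kappa=\Big\{g\in[0,\infty)^d:\frac12\sum_j\psi_\kappa(g_j)\le L\Big\},\qquad
\Phi_\kappa(\tau;w)=\min_{g\in\mathsf G_\kappa}\sum_jw_je^{-\tau g_j}.
\end{equation}
The region contains $(1,\dots,1)$, and its points have coordinates $O(L)$. Hence
\begin{equation}\label{eq:crude}
e^{-O(L\tau)}\le\Phi_\kappa(\tau;w)\le e^{-\tau}.
\end{equation}

\subsection{Tensor and Gaussian preliminaries}

The t-product is defined by $\unfold(\T A*\T X)=\bcirc(\T A)\unfold(\T X)$. Here $\unfold$ stacks the frontal slices, and $\bcirc(\T A)$ is the block circulant matrix with first block column $\unfold(\T A)$. Transposes and pseudoinverses commute with $\bcirc$.

\medskip\noindent\textbf{Fact 1} \cite{km}\textbf{.}
Let $\hat X_f$, $0\le f<N_3$, be the frontal slices of the unnormalized Fourier transform of $\T X$ along its tubes. The t-product becomes the matrix product at each frequency, $N_3\|\T X\|_F^2=\sum_f\|\hat X_f\|_F^2$, and the singular values of $\bcirc(\T X)$ are those of all the $\hat X_f$.

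\medskip
The frequencies $f$ and $N_3-f$ are conjugate. For $f\le N_3/2$, put $(\F_f,\beta_f)=(\R,1)$ if $f\in\{0,N_3/2\}$ and $(\F_f,\beta_f)=(\mathbb C,2)$ otherwise. The matrices $A_f=\hat A_f/\sqrt{N_3}$, $f\le N_3/2$, are independent standard Gaussian matrices over $\F_f$.

\medskip\noindent\textbf{Fact 2.}
W.h.p., the following hold for all $f$, with an absolute constant $C_0$.
\begin{itemize}
\item[(a)] $\|A_f^*A_f/m-I\|=O(\sqrt{n/m})$, and all rows of $A_f$ have squared norm $(1+o(1))n$.
\item[(b)] If $1\le|J|\le s\le n/L^2$, the submatrix $A_{f,J}$ with rows in $J$ satisfies
\[
\|A_{f,J}A_{f,J}^*/n-I\|\le\rho(s):=C_0\sqrt{\big(s\log(em/s)+\log(nN_3)\big)/n}.
\]
\end{itemize}
Indeed, an $s\times N$ standard Gaussian matrix $G$ satisfies $\|GG^*/N-I\|\le C\max(\epsilon,\epsilon^2)$, where $\epsilon=(\sqrt s+t)/\sqrt N$, with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.6.1]{ver}. The proof is the same over $\mathbb C$. Fact 2 follows by a union bound.

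\medskip\noindent\textbf{Fact 3.}
Let $\sigma^2\in\R^d$ list the eigenvalues of all $\hat F_f^*\hat F_f$. Let $v\in\R^d$ list the squared column norms of all $\hat F_fV_f$, with $V_f$ unitary. Then
\[
\max_{g\in\mathsf G_0}\sum_jg_j\sigma_j^2\ge\max_{g\in\mathsf G_0}\sum_jg_jv_j,\qquad \Phi_0(\tau;\sigma^2)\le\Phi_0(\tau;v).
\]
This holds because $v$ is a convex combination of permutations of $\sigma^2$, by Schur's theorem, and $\mathsf G_0$ is permutation invariant.

\begin{lemma}\label{lem:beta}
Let $\beta\in\{1,2\}$, let $B\sim\mathrm{Beta}(\beta(N-q)/2,\beta q/2)$, and let $0\le s<N-q-2$. Then
\[
\log\E B^{-\beta s/2}\le\frac\beta2\int_0^q\log\frac{N-2-u}{N-2-u-s}\,du.
\]
\end{lemma}
\begin{proof}
By the formula for Beta moments, the left side is $(\beta/2)^2\int_0^q\int_0^s(\log\Gamma)''(\beta(N-u-v)/2)\,dv\,du$. Use $(\log\Gamma)''(x)\le1/(x-1)$ and integrate in $v$.
\end{proof}

\section{The weighted greedy algorithm}\label{sec:alg}

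Algorithm 1 solves the consistent system with right-hand side $\overline{\T B}=\T A*\T X_*$. It first distributes the budget $L$ among the singular directions. It then weights each direction by the fraction of its present error that is planned to remain at the end.

\begin{center}
\begin{tabular}{p{0.92\textwidth}}
\toprule
\textbf{Algorithm 1:} Tensor Weighted Greedy Kaczmarz\\
\midrule
\textbf{Input:} $\T A$, $\overline{\T B}$, number of steps $T$, parameter $\zeta\in(0,1)$.\\[2pt]
\textbf{Initialize:} $\T X^{(0)}=\T O$. Compute a t-SVD $\overline{\T B}^\top*\overline{\T B}=\T V*\T S*\T V^\top$. Find a minimizer $g$ for $\Phi_0(T/n;w(\overline{\T B}))$, indexed by the Fourier columns of $\T V$ and equal on conjugate columns.\\[2pt]
\textbf{for} $k=1,\dots,T$ \textbf{do}\\
\quad Let $\T D_k$ have diagonal Fourier slices with entries $\exp\big(-(1-\zeta)g_j(T-k)/(2n)\big)$.\\
\quad Choose $i$ maximizing $\big\|(\overline{\T B}-\T A*\T X^{(k-1)})_{i,:,:}*\T V*\T D_k\big\|_F$.\\
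\quad Update $\T X^{(k)}=\T X^{(k-1)}+\T A_{i,:,:}^\dagger*(\overline{\T B}-\T A*\T X^{(k-1)})_{i,:,:}$.\\
\textbf{end}\\
\bottomrule
\end{tabular}
\end{center}

A minimizer that is equal on conjugate columns exists by convexity, and it makes $\T D_k$ real. The analysis rests on the following lemma. It holds for all tensors at once, so the dependence of the iterates on $\T A$ causes no difficulty.

\begin{lemma}[Uniform greedy gain]\label{lem:gain}
Fix $\zeta\in(0,1)$. W.h.p., for every $\T F\in\R^{n\times K\times N_3}$ and every $g\in\mathsf G_0$,
\[
\max_i\|\T A_{i,:,:}*\T F\|_F^2\ge(1-\zeta)^2\sum_jg_j\sigma_j^2,
\]
where the $\sigma_j^2$ are the eigenvalues of $\bcirc(\T F^\top*\T F)$.
\end{lemma}

\begin{proof}
The vectors $a_i=\unfold(\T A_{i,:,:}^\top)\in\R^{nN_3}$ are independent standard Gaussians. Discarding the zero $\sigma_j$, we have
\[
\|\T A_{i,:,:}*\T F\|_F^2=\|\bcirc(\T F)^\top a_i\|^2=\sum_j\sigma_j^2\xi_j(a_i)^2,\qquad \xi_j(a)=\langle a,u_j\rangle,
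\]
with orthonormal $u_j$. A real block circulant matrix preserves the real subspace belonging to each pair of conjugate frequencies. We may therefore take each $u_j$ in one such subspace, which has dimension at most $2n$.

Put $h_j=(1-\zeta)g_j$ and $S=\{j:h_j>1\}$. Then $|S|\le r:=\lceil2L/\psi_0(1/(1-\zeta))\rceil=O(L)$. Define
\[
\Omega=\Big\{a:\sum_{j\in S}\sigma_j^2\xi_j(a)^2\ge(1-\zeta)\sum_{j\in S}\sigma_j^2h_j\Big\}.
\]

We first bound the Gaussian measure $\PP(\Omega)$. For $\xi\sim N(0,1)$, choose $t_0=t_0(\zeta)$ such that $\E\min(\xi^2,t_0)>1-\zeta$ and
\[
\PP\big(\xi^2\ge(1-\zeta)t\big)\ge e^{-(1-\zeta/2)\psi_0(t)/2}\qquad(t\ge t_0).
\]
This bounds the probability of $\xi_j^2\ge h_j$ for each $j\in S$ with $g_j\ge t_0$. Let $S'$ be the rest of $S$, and let $\mathbb Q$ make the $\xi_j$, $j\in S'$, independent $N(0,h_j)$. By the Paley--Zygmund inequality,
\[
\mathbb Q\Big(\sum_{S'}\sigma_j^2\xi_j^2\ge(1-\zeta)\sum_{S'}\sigma_j^2h_j\Big)\ge\zeta^2/3.
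\]
Under $\mathbb Q$, the variable $\log(d\mathbb Q/d\PP)$ has mean $\frac12\sum_{S'}\psi_0(h_j)\le\frac{1-\zeta}2\sum_{S'}\psi_0(g_j)$ and variance at most $rt_0^2=O(L)$. So it exceeds its mean by $L^{2/3}$ with probability $o(1)$. Changing measure and using independence, we obtain
\[
\PP(\Omega)\ge\tfrac14\zeta^2\exp\big(-(1-\zeta/2)L-L^{2/3}\big).
\]
For $j\notin S$, the variable $\xi_j$ is independent of $\Omega$. For large $n$, the set $\Omega$ and all sets $\Omega\cap\{\xi_j^2\ge t\}$ with $j\notin S$ and $t\le t_0$ thus have measure at least $e^{-(1-\zeta/4)L}=e^{\zeta L/4}n/m$.

Next we pass to the empirical measure $\PP_m$ of the $a_i$. All these sets have the form
\[
\Big\{a:\sum_{j=1}^r\langle a,v_j\rangle^2\ge t',\ \langle a,v_0\rangle^2\ge t\Big\},
\]
with each $v_j$ in one frequency subspace. Once the frequencies are chosen, there are between $n$ and $O(nL)$ real parameters. By Warren's theorem \cite{war}, $p$ quadratic polynomials in $k\le p$ variables have at most $(Cp/k)^k$ sign patterns. The class therefore has at most $\mathsf S=N_3^{r+1}e^{O(nL^2)}=e^{O(nL^2)}$ traces on $2m$ points. The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{bbl} state that, with probability at least $1-8\mathsf Se^{-x}$, every member satisfies
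\[
|\PP_m-\PP|\le2\sqrt{x\max(\PP,\PP_m)/m}.
\]
Take $x=nL^3$. Since $L^3=o(e^{\zeta L/4})$, w.h.p.\ $\PP_m=(1+o(1))\PP$ uniformly on the sets of the previous paragraph.

Finally, average over the indices $i$ with $a_i\in\Omega$. For $j\notin S$, integration over $t\in[0,t_0]$ shows that the average of $\xi_j(a_i)^2$ is at least $1-\zeta\ge(1-\zeta)^2g_j$. The terms in $S$ contribute at least $(1-\zeta)^2\sum_Sg_j\sigma_j^2$ by the definition of $\Omega$. The maximum is at least the average.
\end{proof}

\begin{theorem}[Convergence of Algorithm 1]\label{thm:upper}
Assume \eqref{eq:regime} and fix $\zeta\in(0,1)$. W.h.p., for all $T\ge1$ and all $\T X_*\ne\T O$, the output of Algorithm 1 satisfies
\[
\RSE\le(1+o(1))\,\Phi_0\big(T/n;w(\T X_*)\big)^{1-\zeta}.
\]
\end{theorem}

\begin{proof}
Let $\T F'=\T F-\T A_{i,:,:}^\dagger*\T A_{i,:,:}*\T F$. By Facts 1 and 2(a),
\[
\|\T F\|_F^2-\|\T F'\|_F^2=(1+o(1))\|\T A_{i,:,:}*\T F\|_F^2/(nN_3).
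\]
Suppose that $i$ maximizes $\|\T A_{i,:,:}*\T F\|_F$ up to a factor $1+o(1)$, and let $v$ be as in Fact 3. Lemma~\ref{lem:gain} with $\zeta/3$ and Fact 3 give, for all $g\in\mathsf G_0$,
\begin{equation}\label{eq:step}
N_3\|\T F'\|_F^2\le\sum_j\Big(1-\frac{(1-\zeta)g_j}n\Big)v_j\le\sum_je^{-(1-\zeta)g_j/n}v_j.
\end{equation}
Put $p_k=\|(\T X_*-\T X^{(k)})*\T V*\T D_k\|_F^2$. With $\T F=(\T X_*-\T X^{(k-1)})*\T V*\T D_k$, inequality \eqref{eq:step} says that $p_k\le p_{k-1}$. Moreover $p_T=\|\T X_*-\T X^{(T)}\|_F^2$. By Fact 2(a) and Jensen's inequality,
\[
\frac{p_0}{\|\T X_*\|_F^2}\le(1+o(1))\sum_jw_j(\overline{\T B})e^{-(1-\zeta)g_jT/n}\le(1+o(1))\Phi_0\big(T/n;w(\overline{\T B})\big)^{1-\zeta}.
\]
Fact 2(a) also shows that $w(\overline{\T B})$ and $w(\T X_*)$, once sorted, agree entrywise up to a factor $1+o(1)$.
\end{proof}

\section{A lower bound for all selection rules}\label{sec:lower}

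Fix a frequency and omit its index. Let $Q_J$ be the orthogonal projector onto the range of $A_J^*$. A \emph{schedule} $\sigma$ of length $\ell$ consists of nonempty sets $J_1,\dots,J_\ell\subseteq[m]$ and coordinate projectors $I=\Pi_0\succeq\Pi_1\succeq\dots\succeq\Pi_\ell$. Its \emph{size} is $\sum_k|J_k|$. With $Q_k=Q_{J_k}$, its matrix $M(\sigma)=M_\ell$ is defined by
\begin{equation}\label{eq:M}
M_0=I,\qquad M_k=(I-Q_k)M_{k-1}+Q_k\Pi_k.
\end{equation}
Note that $\|M_k\|\le k+1$. A schedule is \emph{plain} if $\Pi_1=0$. In that case $M(\sigma)\hat X_*$ is the error of the plain iteration. In the extended iteration, $\Pi_k$ will record the columns not yet visited.

Cut the steps into consecutive batches $(a,b]$. The \emph{merged} schedule $\bar\sigma$ replaces each batch by one step, with set $J=J_{a+1}\cup\dots\cup J_b$ and projector $\Pi_b$. Merging does not increase the size. With $Q=Q_J$, we have
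\begin{equation}\label{eq:R}
M_b=(I-Q)M_a+Q\Pi_b+R,\qquad R:=Q(M_b-\Pi_b),
\end{equation}
and $R=0$ for a batch of one step. Since the ranges of $I-Q$ and $R$ are orthogonal, induction gives
\begin{equation}\label{eq:merge}
\|(M(\sigma)-M(\bar\sigma))x\|^2\le\sum_{\text{batches}}\|Rx\|^2\qquad(x\in\F^n).
\end{equation}

We begin with a bounded number of steps. Here overlaps between blocks cannot improve on the estimate for independent blocks.

\begin{lemma}[Reuse of rows]\label{lem:reuse}
Fix $\ell,p\in\mathbb N$ and $\theta,\kappa'>0$ with $\theta+\kappa'<1$. Let $x$ be a fixed unit vector, and let $J_1,\dots,J_\ell$ be fixed sets with $|J_k|\le\kappa'n$ and $\sum_k|J_k|=T$. Suppose that in phase $k$ one computes $p$ products $A_{J_k}^*A_{J_k}v$, each $v$ being a function of the earlier products. If $W$ is the span of all the products, then
\[
\log\E\dist(x,W)^{-\beta\theta n}\le\tfrac\beta2T\Lambda_{\kappa'}(\theta)+O(1).
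\]
\end{lemma}

\begin{proof}
Split the rows into at most $2^\ell$ classes $\alpha$, according to which sets $J_k$ contain them. When $v$ is submitted in phase $k$, reveal $A_\alpha v$ and then $A_\alpha^*(A_\alpha v)$ for every class $\alpha\subseteq J_k$. Let $W_k$ be the span of the vectors $A_\alpha^*A_\alpha v$ revealed in the first $k$ phases. Then $W\subseteq W_\ell$.

Condition on the first $k-1$ phases. Let $V_\alpha$ be the span of the vectors submitted to class $\alpha$, and put $Y_\alpha=A_\alpha V_\alpha$. Each observation is linear in one $A_\alpha$, with coefficients determined by earlier observations. Together they determine exactly $A_\alpha P_{V_\alpha}$ and $P_{Y_\alpha}A_\alpha$. The orthogonal part of each $A_\alpha$ therefore remains a centered Gaussian. Since $(I-P_{Y_\alpha})A_\alpha P_{V_\alpha}=0$, we may write
\[
A_\alpha=P_{Y_\alpha}A_\alpha+(I-P_{Y_\alpha})\tilde A_\alpha(I-P_{V_\alpha}),
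\]
with independent standard Gaussian matrices $\tilde A_\alpha$. As $A_\alpha^*Y_\alpha\subseteq W_{k-1}$, it follows that
\[
W_k\subseteq W_{k-1}+\operatorname{span}\{(I-P_{V_{\alpha(i)}})\tilde a_i:i\in J_k\},
\]
where $\alpha(i)$ is the class of $i$ and the $\tilde a_i$ are independent standard Gaussian vectors.

Let $u$ be the unit vector along $x-P_{W_{k-1}}x$, and let $V=\F x+W_{k-1}+\sum_\alpha V_\alpha$. Then $\dim V=O(1)$. Project orthogonally onto $\F u\oplus V^\perp$. This annihilates $W_{k-1}$ and sends $x$ to $\dist(x,W_{k-1})u$. It sends the $i$-th spanning vector to $\bar\xi_iu+z_i$, where $z_i=P_{V^\perp}\tilde a_i$. Because $(I-P_{V_{\alpha(i)}})u$ lies in $V$ and has norm at most one, the $\xi_i$ are independent centered Gaussians of variance at most one, independent of $Z=(z_i)_{i\in J_k}$. Hence
\[
\frac{\dist(x,W_k)^2}{\dist(x,W_{k-1})^2}\ge\min_c\big(|1-\xi^*c|^2+\|Zc\|^2\big)=\frac1{1+\xi^*(Z^*Z)^{-1}\xi}.
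\]
Put $q=|J_k|$ and $N=n-\dim V+1$. By rotation invariance of $Z$, the quadratic form has the law of $\|\xi\|^2/\|z\|^2$, with $z$ an independent standard Gaussian vector in $\F^{N-q}$. The ratio of squared distances thus stochastically dominates $\mathrm{Beta}(\beta(N-q)/2,\beta q/2)$. By Lemma~\ref{lem:beta}, its conditional moment of order $-\beta\theta n/2$ is at most $\exp(\frac\beta2q\Lambda_{\kappa'}(\theta)+O(1))$. Multiplying over the phases finishes the proof.
\end{proof}

We convert this estimate into a spectral statement, which is stable under perturbation. For fixed $\theta\in(0,1)$ and $y\ge0$, put
\[
H(M)=(1-\theta)I+\theta e^yM^*M,\qquad \varphi(M)=\tfrac1n\log\det H(M).
\]
For $u$ uniform on the unit sphere of $\F^n$, a Gaussian integral in polar coordinates gives
\begin{equation}\label{eq:polar}
\E_u\big(u^*H(M)u\big)^{-\beta n/2}=e^{-\beta n\varphi(M)/2}.
\end{equation}
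The function $s\mapsto\log(1-\theta+\theta e^ys^2)$ is Lipschitz. Mirsky's inequality for singular values therefore gives
\begin{equation}\label{eq:lip}
|\varphi(M)-\varphi(M')|=O\big(\|M-M'\|_F/\sqrt n\big).
\end{equation}

\begin{lemma}[Short schedules]\label{lem:short}
Fix $\ell,\theta,\kappa'$ as in Lemma~\ref{lem:reuse}, and fix $y\ge0$ and $\zeta>0$. There is $c>0$ such that, for large $n$, each fixed schedule of length $\ell$ and size $T$ with $|J_k|\le\kappa'n$ satisfies
\[
\PP\Big(\varphi(M(\sigma))<\theta y-\tfrac Tn\Lambda_{\kappa'}(\theta)-\zeta\Big)\le e^{-cn^2}.
\]
\end{lemma}

\begin{proof}
Let $M^{[p]}$ be obtained from \eqref{eq:M} by replacing $Q_k$ with $I-(I-A_{J_k}^*A_{J_k}/(5n))^p$. This polynomial has no constant term. So $x-M^{[p]}x$ lies in a span $W$ of the kind in Lemma~\ref{lem:reuse}, and $\|M^{[p]}x\|\ge\dist(x,W)$. The arithmetic--geometric mean inequality gives $u^*H(M)u\ge(e^y\|Mu\|^2)^\theta$. By \eqref{eq:polar} and Lemma~\ref{lem:reuse},
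\[
\E\,e^{-\beta n\varphi(M^{[p]})/2}\le e^{-\beta n\varphi_*/2+O(1)},\qquad \varphi_*:=\theta y-\tfrac Tn\Lambda_{\kappa'}(\theta).
\]
Hence $\varphi(M^{[p]})\ge\varphi_*-\zeta/3$ w.h.p.

By the Bai--Yin theorem \cite[Chapter 5]{bs}, the extreme eigenvalues of $A_JA_J^*/n$ tend to $(1\pm\sqrt{\kappa'})^2$ when $|J|/n\to\kappa'$. By interlacing, w.h.p.\ each $A_{J_k}A_{J_k}^*/n$ has its spectrum in $[c_0,5]$, where $c_0=c_0(\kappa')>0$. In that case $\|M(\sigma)-M^{[p]}\|\le\ell(\ell+1)(1-c_0/5)^p$. Choose $p$ large and use \eqref{eq:lip}. The set of matrices $A$ that have this spectral property and satisfy $\varphi(M(\sigma))\ge\varphi_*-2\zeta/3$ then has probability at least $1/2$.

By Gaussian isoperimetry, with probability at least $1-e^{-\epsilon^2n^2/2}$ there is $A'$ in this set with $\|A-A'\|_F\le\epsilon n$. The corresponding projectors have equal ranks almost surely, so
\[
\|Q_k-Q_k'\|_F=\sqrt2\,\|(I-Q_k)Q_k'\|_F\le\sqrt2\,\|A-A'\|_F/\sqrt{c_0n}.
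\]
Thus the two matrices $M(\sigma)$ differ by $O(\epsilon\sqrt n)$ in Frobenius norm. Choose $\epsilon$ small and apply \eqref{eq:lip} again.
\end{proof}

The probability $e^{-cn^2}$ permits a union bound over all short schedules. The next lemma reduces long schedules to short ones. Its use of Gram determinants is in the spirit of Meany's inequality \cite{mea}.

\begin{lemma}[All schedules]\label{lem:all}
Fix $\kappa\in[0,1)$, $0<\theta<1-\kappa$, $y\ge0$ and $\tau_1,\zeta>0$, and let $\kappa_n\to\kappa$. W.h.p., for every frequency, every $T\le\tau_1n$, and every schedule of size at most $T$ with $|J_k|\le\kappa_nn$,
\[
\varphi(M(\sigma))\ge\theta y-\tfrac Tn\Lambda_\kappa(\theta)-\zeta.
\]
\end{lemma}

\begin{proof}
Choose $\kappa'\in(\kappa,1-\theta)$ with $\tau_1(\Lambda_{\kappa'}(\theta)-\Lambda_\kappa(\theta))\le\zeta/3$. Let $\delta\le\min(\kappa',1/16)$ be a small constant. The constants in $O(\cdot)$ below do not depend on $\delta$.

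\emph{Gram determinants.} For $J\subseteq[m]$ and $U\subseteq[n]$ with $|J|+|U|\le\delta n$, let $\nu(J,U)$ be minus the logarithm of the Gram determinant of the coordinate vectors in $U$ and the normalized rows in $J$. By Gram--Schmidt, this determinant is a product of at most $\delta n$ independent Beta variables as in Lemma~\ref{lem:beta}, with $N=n$ and $q\le\delta n$. Taking $s=n/2$ gives $\E e^{\beta n\nu/4}\le e^{\beta\delta^2n^2/2}$, so $\PP(\nu>3\delta^2n)\le e^{-\delta^2n^2/4}$. There are $e^{o(n^2)}$ triples $(f,J,U)$. Hence w.h.p.\ $\nu(J,U)\le3\delta^2n$ for all of them.

We use this as follows. Let two jointly linearly independent families of unit vectors have projectors $P,P'$, Gram matrices $G,G'$, joint Gram matrix $G''$, and principal angles $\omega_j$. Then $\det G''=\det G\det G'\prod_j\sin^2\omega_j$ and $\det G'\le1$. Therefore
\begin{equation}\label{eq:angles}
\tr(PP')=\sum_j\cos^2\omega_j\le\log\det G-\log\det G''.
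\end{equation}

\emph{One batch.} Give step $k$ the weight $|J_k|+\rank(\Pi_{k-1}-\Pi_k)$. Cutting greedily, we obtain $O(1/\delta)$ batches, each of which is a single step or has weight at most $\delta n$. Consider a batch $(a,b]$ with several steps, and put $P_{j,k}=(I-Q_j)\cdots(I-Q_k)$. These matrices commute with $Q$ for $a<k\le j\le b$. Unrolling \eqref{eq:M} gives
\[
R=N(M_a-\Pi_a)+S,\qquad N=P_{b,a+1}Q,\qquad S=\sum_{k=a+1}^bP_{b,k}Q(\Pi_{k-1}-\Pi_k).
\]
The terms of $S$ occupy disjoint columns. By \eqref{eq:angles},
\[
\|S\|_F^2\le\tr\big(Q(\Pi_a-\Pi_b)\big)\le\min(|J|,3\delta^2n).
\]
To bound $N$, let $J^{<k}=J_{a+1}\cup\dots\cup J_{k-1}$. We have $P_{k-1,a+1}P_{k-1,a+1}^*\succeq I-Q_{J^{<k}}$. Step $k$ therefore decreases $\|P_{k-1,a+1}\|_F^2$ by at least
\[
\tr\big(Q_k(I-Q_{J^{<k}})\big)\ge|J_k\setminus J^{<k}|-\tr\big(Q_{J_k\setminus J^{<k}}Q_{J^{<k}}\big).
\]
Sum over $k$. The bounds \eqref{eq:angles} telescope, and $\|P_{b,a+1}\|_F^2=n-|J|+\|N\|_F^2$. We obtain $\|N\|_F^2\le\nu(J,\emptyset)\le3\delta^2n$.

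\emph{All batches.} Put $\epsilon=\delta^{1/4}\le1/2$. Split each $N$ by its singular value decomposition as $N'+N''$, where $N'=N'Q$, $\|N'\|\le\epsilon$ and $\rank N''\le3\delta^2n/\epsilon^2$. Let $P$ project onto the common kernel of the matrices $N''(M_a-\Pi_a)$ of all batches with several steps. Its corank is $O(\sqrt\delta\,n)$. Taking $S=0$ for single steps, every batch satisfies
\begin{equation}\label{eq:RP}
\|RP\|_F\le\epsilon\|QM_aP\|_F+\epsilon|J|^{1/2}+\|S\|_F.
\end{equation}
Thus $\|(Q\Pi_b+R)P\|_F\le\epsilon\|QM_aP\|_F+3|J|^{1/2}$, and \eqref{eq:R} yields
\[
\|M_bP\|_F^2\le\|M_aP\|_F^2-\tfrac12\|QM_aP\|_F^2+18|J|.
\]
Summing gives $\sum\|QM_aP\|_F^2\le2n+36T$. By \eqref{eq:merge} and \eqref{eq:RP}, it follows that $\|(M(\sigma)-M(\bar\sigma))P\|_F^2=O(\sqrt\delta\,n)$. Now use \eqref{eq:lip}, interlacing of singular values, and $\|M(\bar\sigma)\|=O(1/\delta)$:
\[
\varphi(M(\sigma))\ge\varphi(M(\sigma)P)\ge\varphi(M(\bar\sigma)P)-O(\delta^{1/4})\ge\varphi(M(\bar\sigma))-O\big(\delta^{1/4}+\sqrt\delta\log(1/\delta)\big).
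\]
Choose $\delta$ so that the last error is at most $\zeta/3$. The merged schedules have bounded length and blocks of size at most $\kappa'n$. There are $e^{o(n^2)}$ pairs of such a schedule and a frequency. Lemma~\ref{lem:short} with $\zeta/3$ and a union bound complete the proof.
\end{proof}

A direct count of sequences would give the budget $\log m$. The next lemma reduces it to $\log(m/n)$, by showing that the order within a short batch is immaterial.

\begin{lemma}[Order within a batch]\label{lem:order}
W.h.p., the following holds uniformly over frequencies and plain schedules $\sigma$. If each batch is a single step or has size at most $h=n/L^2$, then $\|M(\sigma)-M(\bar\sigma)\|=o(1)$.
\end{lemma}

\begin{proof}
Consider a run of consecutive steps with union $J$ that maps $e$ to $e'$, and put $\Delta^2=\|e\|^2-\|e'\|^2$. Let $\mu(s)$ be the least constant such that $\|A_Je'\|\le\mu(s)\sqrt n\,\Delta$ for all $e$ and all runs of size at most $s$. A single step has $A_Je'=0$, so $\mu(s)=0$ for $s<2$. For $s\le h$, Fact 2(b) gives $\|Q_Je'\|\le\sqrt2\mu(s)\Delta$. Also $e-e'=Q_J(e-e')$ and $\|Q_Je\|^2=\Delta^2+\|Q_Je'\|^2$. Hence $\|e-e'\|\le2\Delta$ whenever $\mu(s)\le1/2$.

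Suppose that $\mu(s/2)\le1/2$. Split a run of size at most $s\le h$ into a run of size at most $s/2$, at most one step, and another run of size at most $s/2$. Let $e_1,e_2,e_3$ be the vectors after these parts, and let $\Delta_1^2+\Delta_2^2+\Delta_3^2=\Delta^2$ be their decrements. Let $J^p$ contain the rows whose last use is in part $p$. Write
\[
A_{J^p}e_3=A_{J^p}e_p+A_{J^p}(e_3-e_p).
\]
The first terms, stacked over $p$, have norm at most $\mu(s/2)\sqrt n\,\Delta$. For $p=1,2$, the vector $e_3-e_p$ has norm at most $2\sqrt2\Delta$ and is a combination of rows in $J\setminus J^p$. By Fact 2(b), the second term has norm at most $4\rho(s)\sqrt n\,\Delta$. Thus $\mu(s)\le\mu(s/2)+8\rho(s)$. By \eqref{eq:regime},
\[
\sum_{j\ge0:\,2^{-j}h\ge1}\rho(2^{-j}h)=O\Big(L^{-1/2}+\log n\sqrt{\log(nN_3)/n}\Big)=o(1).
\]
Induction over these scales gives $\mu(h)=o(1)$. Starting from $x$, the decrements $\Delta^2$ of all batches sum to at most $\|x\|^2$. So \eqref{eq:merge} gives $\|M(\sigma)-M(\bar\sigma)\|\le\sqrt2\mu(h)$.
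\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:regime}. Fix $\kappa\in[0,1)$ and $\zeta,\tau_0>0$, and let $\kappa_n\to\kappa$ and $\log\ell_n=o(L)$. Consider runs of \eqref{eq:iter} with $1\le|J_k|\le\kappa_nn$, and put $T=\sum_k|J_k|$. W.h.p., the inequality
\[
\RSE\ge\Phi_\kappa(T/n;w)-\zeta
\]
holds simultaneously
\begin{itemize}
\item[(i)] for all runs of the plain iteration, in model (G) or (D);
\item[(ii)] for all runs with $\ell\le\ell_n$ and $T\ge\tau_0n$, with arbitrary $U_k$ and $\T B^\perp$, in model (G).
\end{itemize}
Moreover, in model (G), a plain run whose blocks are chosen from $\T A$ and independent randomness alone satisfies $\RSE\ge e^{-\gamma_\kappa T/n}-\zeta$ w.h.p.
\end{theorem}

\begin{proof}
It suffices to prove the bounds with $O(\zeta)$ in place of a small $\zeta$. Put $\tau=T/n$ and $\tau_1=\log(1/\zeta)$. By \eqref{eq:crude} we may assume $\tau\le\tau_1$. We treat model (G) first.

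\emph{Step 1: independent directions.} Take a singular value decomposition of each $\hat C_f$, $f\le N_3/2$. Index its singular values by pairs $c=(f,s)$. The corresponding weight $w_c$ occurs $\beta_c=\beta_f$ times in $w$. By rotation invariance of $\T G$ and concentration of its column norms, w.h.p.\ any run with errors $M_f\hat X_{*,f}$ satisfies
\begin{equation}\label{eq:rse}
\RSE=(1+o(1))\sum_c\beta_cw_c\|M_fu_c\|^2.
\end{equation}
Here the $u_c$ are uniform unit vectors in $\F_f^n$, independent of each other and of $\T A$.

\emph{Step 2: one direction.} Put $\Psi(y)=\tau\psi_\kappa(y/\tau)=\sup_\theta\{\theta y-\tau\Lambda_\kappa(\theta)\}$, and let $\mathsf Y=\{0,\zeta,\dots,\lceil\tau_1/\zeta\rceil\zeta\}$. If $\Psi(y)>0$, then $y>\tau\gamma_\kappa$, and convexity gives
\[
\Psi(y+\zeta)-\Psi(y)\ge\Psi(\tau\gamma_\kappa+\zeta)\ge\sup_\theta\big\{\theta\zeta-\tau_1(\Lambda_\kappa(\theta)-\theta\gamma_\kappa)\big\}=:3c_1>0.
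\]
For $y\in\mathsf Y$, rounding $\theta$ down to a fixed finite grid loses at most $c_1$ in the supremum defining $\Psi(y+\zeta)$. Apply Lemma~\ref{lem:all}, with tolerance $c_1$, to these finitely many pairs $(\theta,y+\zeta)$, and condition on a tensor $\T A$ for which it holds. If $\|Mu\|^2\le e^{-y-\zeta}$, then $u^*H(M)u\le1$, with $H$ formed at level $y+\zeta$. By \eqref{eq:polar} and Markov's inequality, every schedule of size at most $T$ with $|J_k|\le\max(\kappa_n,L^{-2})n$ satisfies
\begin{equation}\label{eq:tail}
\PP\big(\|M_f(\sigma)u_c\|^2\le e^{-y-\zeta}\big)\le e^{-\beta_cn(\Psi(y)+c_1)/2}\qquad(y\in\mathsf Y,\ \Psi(y)>0).
\end{equation}
Let $y_c$ be the largest $y\in\mathsf Y$ with $\|M_f(\sigma)u_c\|^2\le e^{-y-\zeta}$, or $0$ if there is none. Then
\begin{equation}\label{eq:yc}
\|M_f(\sigma)u_c\|^2\ge e^{-y_c}-2\zeta.
\end{equation}
Suppose that the schedule is chosen without knowledge of $\T G$. Then \eqref{eq:tail} and $\log d=o(n)$ show that w.h.p.\ $y_c\le\tau\gamma_\kappa$ for all $c$. This proves the last assertion of the theorem.

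\emph{Step 3: the union bound.} By \eqref{eq:tail} and independence,
\[
\E\exp\Big(\frac n2\sum_c\beta_c\Psi(y_c)\Big)\le\big(1+|\mathsf Y|e^{-c_1n/2}\big)^d\le2.
\]
For each integer $T\in[\zeta n/L,\tau_1n]$, let $\mathsf N_T$ be a deterministic family of schedules covered by \eqref{eq:tail}, with $\log|\mathsf N_T|\le(1+o(1))TL$ uniformly in $T$. Since $TL\ge\zeta n$, Markov's inequality and a union bound show that w.h.p.\ all their members satisfy
\[
\frac12\sum_c\beta_c\psi_\kappa(y_c/\tau)\le(1+\zeta)L.
\]
By convexity, the numbers $g_c=y_c/((1+\zeta)\tau)$, each repeated $\beta_c$ times, form a point of $\mathsf G_\kappa$. Also $e^{-y_c}\ge e^{-\tau g_c}-\zeta$. With \eqref{eq:yc} this gives
\begin{equation}\label{eq:net}
\sum_c\beta_cw_c\|M_f(\sigma)u_c\|^2\ge\Phi_\kappa(\tau;w)-3\zeta\qquad(\sigma\in\mathsf N_T).
\end{equation}
By \eqref{eq:rse}, it remains to find such families that approximate the error matrices of every run within $o(1)$ in spectral norm.

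\emph{Step 4: the plain iteration.} Cut the run into at most $\ell'=O(L^2)$ batches as in Lemma~\ref{lem:order}. The number of plain schedules with length at most $\ell'$ and size at most $T$ is at most $(em\ell'/T)^T$. For $\tau\ge\zeta/L$, its logarithm is $T(L+O(\log L))$. These schedules, with the block restriction of Step 2, serve as $\mathsf N_T$. If $T<\zeta n/L$, append single-slice steps until the size is $\lceil\zeta n/L\rceil$. This cannot increase the error, so \eqref{eq:crude} gives $\RSE\ge1-O(\zeta)$. This proves (i) in model (G).

\emph{Step 5: the extended iteration.} At one frequency, put $W=A^*A/m$ and let $I_U$ consist of the columns of $I$ in $U$. Induction in \eqref{eq:iter} gives $\hat Z^{(k)}-\hat B^\perp=\hat AD_k\hat X_*$, where
\[
D_0=I,\qquad D_k=\big(I-I_{U_k}W_{U_kU_k}^{-1}I_{U_k}^*W\big)D_{k-1}.
\]
The error matrix obeys \eqref{eq:M} with $D_k$ in place of $\Pi_k$. Let $\Pi_k$ project onto the coordinates outside $U_1\cup\dots\cup U_k$. By Fact 2(a), the $k$-th factor above differs from $I-I_{U_k}I_{U_k}^*$ by $O(\sqrt{n/m})$. The error matrix therefore differs from $M(\sigma)$ by $O(\ell_n^2\sqrt{n/m})=o(1)$. There are at most $(em\ell_n/T)^T(\ell_n+1)^n$ such schedules. This is $e^{(1+o(1))TL}$ for $T\ge\tau_0n$, which proves (ii).

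\emph{Step 6: model (D).} Write $\hat X_{*,f}=O_f\hat C_f$, where $O_f$ is an $n\times K$ isometry. Then $w(\T C)=w(\T X_*)$. Rotating $A_f$ and $O_f$ together leaves the errors of all plain runs unchanged in norm. We may thus take the $O_f$ to be the polar factors of independent Gaussian matrices $G_f$, independent of $\T A$. Since $K=o(n)$, w.h.p.\ $\max_f\|G_f/\sqrt n-O_f\|=o(1)$. Plain error matrices are contractions, so passing to model (G) changes every RSE by $o(1)$.
\end{proof}

\begin{remark}
If $\log N_1/\log N_2\to\infty$, the restriction on $\ell$ in (ii) can be dropped. Take $\ell_n=n^2$, and note that longer runs have $\Phi_\kappa\le e^{-n}$. In this regime (ii) also covers runs with one row slice and one column slice per step.
\end{remark}

\section{The optimal error and examples}\label{sec:opt}

Let $\RSE_{\rm opt}(T)$ be the smallest error over all $N_1^T$ sequences of $T$ single-slice steps of the plain iteration. The minimizing sequence may depend on $\T A$ and $\T X_*$ in any way.

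\begin{theorem}[Optimal slice selection]\label{thm:main}
Assume \eqref{eq:regime} and model (G) or (D). Then
\[
\sup_{T\ge1}\big|\RSE_{\rm opt}(T)-\Phi_0(T/N_2;w)\big|\to0\quad\text{in probability}.
\]
For each fixed $\zeta\in(0,1)$, Algorithm 1 is w.h.p.\ within $\zeta+o(1)$ of the optimum for all $T$. The same holds if blocks of size $o(N_2)$ are allowed and $T$ counts the slices processed.
\end{theorem}

\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(i) with $\kappa=0$. The upper bound follows from Theorem~\ref{thm:upper} and $x^{1-\zeta}\le x+\zeta$ on $[0,1]$. In model (G) we also need $\Phi_0(\tau;w(\T X_*))\le(1+o(1))\Phi_0(\tau;w)$. This is Fact 3, with $V_f$ the right singular vectors of $\hat C_f$, since the normalized squared column norms are then $(1+o(1))w_j$.
\end{proof}

\begin{corollary}[Flat spectrum]\label{cor:flat}
In the setting of Theorem~\ref{thm:main}, suppose that $w$ is uniform on $r$ of its entries. Let $g\ge1$ solve
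\[
g-1-\log g=\frac2r\log\frac{N_1}{N_2},
\]
and fix $\varepsilon\in(0,1)$. W.h.p., the least number of single-slice steps that gives $\RSE\le\varepsilon$ is
\[
(1+o(1))\,\frac{N_2}{g}\log\frac1\varepsilon.
\]
The rule that picks a slice of largest normalized residual attains this count. In model (G), a sequence chosen from $\T A$ and independent randomness alone needs at least $(1-o(1))N_2\log(1/\varepsilon)$ steps w.h.p.
\end{corollary}

\begin{proof}
Jensen's inequality gives $\Phi_0(\tau;w)=e^{-g\tau}$, so both lower bounds follow from Theorem~\ref{thm:lower}. The matrix $\bcirc(\T X_*-\T X^{(k)})$ always has rank at most $r$, and all slice norms agree up to $1+o(1)$. Apply \eqref{eq:step} with $v=\sigma^2$ and gain $g$ on the nonzero entries. Each maximum-residual step then multiplies the squared error by at most $e^{-(1-\zeta)g/n}$, for any fixed $\zeta>0$.
\end{proof}

Uniform random sampling has $\E\,\RSE\le e^{-(1-o(1))T/n}$ given a typical $\T A$, by Fact 2(a) and the argument of \cite{sv,mm}. Thus $g$ is the asymptotic ratio between the best static and the best dynamic iteration counts.

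\begin{example}[\textbf{Dense systems}]
Let $\T X_*$ have i.i.d.\ Gaussian entries, so that $r=KN_3$. For a matrix with one right-hand side, $g\sim2\log(N_1/N_2)$. For a tensor, $g\to1$ if and only if $KN_3/\log(N_1/N_2)\to\infty$. In that case no rule improves on random sampling to leading order. To illustrate the scale, evaluate the asymptotic formula at the dimensions $N_1=500$, $N_2=20$, $K=N_3=10$ used in \cite{mt}. It gives $g\approx1.4$, against $g\approx9.7$ for a matrix of the same shape.
\end{example}

\begin{example}[\textbf{Large blocks}]\label{ex:blocks}
Let $\T X_*$ again have i.i.d.\ Gaussian entries, with $KN_3/L\to\infty$. Fix $\kappa\in(0,1)$ and $\ell$, and use row blocks of size at most $\kappa N_2$. By Jensen's inequality, $\Phi_\kappa(\ell\kappa;w)\to e^{-\gamma_\kappa\ell\kappa}=(1-\kappa)^\ell$. By Theorem~\ref{thm:lower}(ii), w.h.p.\ every run of \eqref{eq:iter} with $\ell$ row blocks of size $\lfloor\kappa N_2\rfloor$ has
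\[
\RSE\ge(1-\kappa)^\ell-o(1),
\]
whatever its row and column blocks are. The plain iteration on $\ell$ predefined disjoint blocks of this size has expected error $(1-\kappa)^\ell+o(1)$, because its projectors are independent and rotation invariant. In this regime, building the row blocks from the residual gains nothing over a fixed partition with the same block size.
\end{example}

\section{Conclusion}\label{sec:concl}

For tall Gaussian tensors in the regime \eqref{eq:regime}, and solutions in models (G) and (D), we have determined the smallest error that slice selection can reach in the plain iteration. The budget $\log(N_1/N_2)$ is shared among the t-singular directions of the solution, and a weighted greedy rule spends it optimally. Look-ahead and reuse of slices give no further gain to leading order. The lower bound has an additive error, so it concerns fixed tolerances and not the limiting rate on a fixed system.

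Three questions remain open.
\begin{enumerate}
\item \textbf{Large blocks and column work.} For $\kappa>0$ we have shown sharpness only in the setting of Example~\ref{ex:blocks}. We have also not optimized the extended iteration when its column steps are charged.
\item \textbf{The unweighted rule.} We have not determined the error of the ordinary maximum-residual rule when the spectrum is not flat.
\item \textbf{Other tensors.} The proofs use Gaussian rotation invariance. Sparse tensors and blur operators will need different arguments.
\end{enumerate}

\begin{thebibliography}{99}\small
\bibitem{bs} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.
\bibitem{bw} Z.-Z. Bai and W.-T. Wu, On greedy randomized Kaczmarz method for solving large sparse linear systems, \emph{SIAM J. Sci. Comput.} 40 (2018).
\bibitem{bol} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Comm. Math. Phys.} 325 (2014).
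\bibitem{bbl} S. Boucheron, O. Bousquet and G. Lugosi, Theory of classification: a survey of some recent advances, \emph{ESAIM Probab. Stat.} 9 (2005).
\bibitem{bhsw} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, \emph{COLT}, 2020.
\bibitem{hm} J. Haddock and A. Ma, Greed works: an improved analysis of sampling Kaczmarz--Motzkin, \emph{SIAM J. Math. Data Sci.} 3 (2021).
\bibitem{hn} J. Haddock and D. Needell, On Motzkin's method for inconsistent linear systems, \emph{BIT} 59 (2019).
\bibitem{hz} G.-X. Huang and S.-Y. Zhong, Tensor randomized extended Kaczmarz methods for large inconsistent tensor linear equations with t-product, \emph{Numer. Algorithms} 96 (2024).
\bibitem{km} M. E. Kilmer and C. D. Martin, Factorization strategies for third-order tensors, \emph{Linear Algebra Appl.} 435 (2011).
\bibitem{lssy} Y. Li, H. Shen, X. Shao and J.-F. Yin, Greedy residual Kaczmarz methods for tensor linear systems under the t-product, arXiv:2612.34963, 2026.
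\bibitem{mm} A. Ma and D. Molitor, Randomized Kaczmarz for tensor linear systems, \emph{BIT} 62 (2022).
\bibitem{mt} J. Mabiala and L. Tondji, A tensor greedy double-block extended Kaczmarz method for inconsistent tensor linear systems under the t-product, arXiv:2608.21705, 2026.
\bibitem{mea} R. K. Meany, A matrix inequality, \emph{SIAM J. Numer. Anal.} 6 (1969).
\bibitem{nt} D. Needell and J. A. Tropp, Paved with good intentions: analysis of a randomized block Kaczmarz method, \emph{Linear Algebra Appl.} 441 (2014).
\bibitem{nz} Y.-Q. Niu and B. Zheng, A greedy block Kaczmarz algorithm for solving large-scale linear systems, \emph{Appl. Math. Lett.} 104 (2020).
\bibitem{sv} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with exponential convergence, \emph{J. Fourier Anal. Appl.} 15 (2009).
\bibitem{tsi} M. Tsipory, R. Levinstein, I. Evron, M. Kong, D. Needell and D. Soudry, Are greedy task orderings better than random in continual linear regression?, \emph{NeurIPS}, 2025.
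\bibitem{vst} R. Venkataramanan, T. Sarkar and S. Tatikonda, Lossy compression via sparse linear regression: computationally efficient encoding and decoding, \emph{IEEE Trans. Inform. Theory} 60 (2014).
\bibitem{ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{war} H. E. Warren, Lower bounds for approximation by nonlinear manifolds, \emph{Trans. Amer. Math. Soc.} 133 (1968).
\bibitem{zf} A. Zouzias and N. M. Freris, Randomized extended Kaczmarz for solving least squares, \emph{SIAM J. Matrix Anal. Appl.} 34 (2013).
\end{thebibliography}

\end{document}
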